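# Fairness by Repair: Optimal Edit Bounds for Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for fair selection compute a fair fractional solution and then sample from it. The sample is fair only in expectation. We study how much of it must be edited to make it fair for an arbitrary family of overlapping groups. Let $h$ be the hereditary discrepancy of the groups, which is the order of the error that any rounding method must allow.

We first show that editing a $\delta$ fraction of an independent sample, in expectation, brings every group count within $O(h/\delta)$ of its target, whatever the number and sizes of the groups. We then show that with error $O(h/\delta^2)$, every single element keeps its outcome with probability at least $1-\delta$. The first bound is optimal. The second is optimal up to logarithmic factors for groups with fractional memberships. As an application, we extend the optimal bicriteria guarantee for Fair Submodular Cover from disjoint groups to arbitrary ones.

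## 1 Introduction

Algorithms now choose training sets, summaries, shortlists and committees, and these choices are often required to represent protected groups in given proportions. The groups usually overlap, since one person has a gender, an age and a language. A common approach is to impose fairness on a fractional solution $x\in[0,1]^n$ and then draw a set $Y$ that contains each element $i$ independently with probability $x_i$. Independence makes the quality of $Y$ easy to analyze. Its drawback is that a group entitled to $m$ places can easily miss its target by about $\sqrt m$.

Our starting point is Fair Submodular Cover (FSC), introduced by Chen, Xing, Zhou and Crawford [1]. The input is a monotone submodular function $f:2^U\to\mathbb R_{\ge0}$, a threshold $\tau$, and groups $U_1,\dots,U_N$. The task is to find a smallest set $S$ with $f(S)\ge\tau$ and $p_c|S|\le|S\cap U_c|\le q_c|S|$ for all $c$. Their algorithms first find a valuable set and then repair it by padding the groups that fall short. Padding relies on the groups being disjoint. When they overlap, an element added for one group disturbs others, and it is unclear whether any fair set lies near the set at hand.

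**Fair repair problem (FR).** Let $A\in\mathbb R^{N\times n}$ have one row per group, and identify sets with their indicator vectors. The *violation* of a set $X$ is $\|A(X-x)\|_\infty$. Given the independent sample $Y$, FR asks for a set $X$ that has small violation and is close to $Y$.

The benchmark is the hereditary discrepancy $h$ of $A$. For every $A$, some $x$ admits no set of violation below $h/2$. The value of $h$ is $1$ for one or two attributes, and it is $O(\sqrt\Delta)$ when each element is in at most $\Delta$ groups [11].

**Our contributions.** We determine the trade-off between edits and violation.

(i) For every $A$ and $x$, editing an expected $\delta$ fraction of the sample gives violation $O(h/\delta)$ (Theorem 1).

(ii) Violation $O(h/\delta^2)$ can be reached while each element, selected or not, has its outcome overturned with probability at most $\delta$. All selection probabilities are preserved exactly (Theorem 2). One repair therefore serves all Lipschitz objectives and all monotone submodular objectives at once.

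(iii) Both exponents of $\delta$ are optimal (Theorem 3). For general matrices, protecting each individual is thus quadratically more expensive than protecting the average one.

(iv) For FSC with arbitrary groups we obtain the bicriteria ratio $((1+\alpha)(\ln\frac1\varepsilon+1),1-\varepsilon)$. For bounded $\Delta$, the additive fairness error is of the same order as in [1] (Theorem 4).

### 1.1 Related Work

For disjoint groups, [1] achieves the ratio $((1+\alpha)(\ln\frac1\varepsilon+1),1-O(\varepsilon))$ with additive fairness error $O(\ln\frac1\varepsilon)$. Faster algorithms and general matroids are treated in [2, 3]. For overlapping groups, Celis, Huang and Vishnoi [4] control the violation through concentration bounds, and show that exact feasibility is NP-hard when $\Delta\ge3$. With exact quotas on two attributes, submodular maximization is already as hard as submodular orienteering [5].

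Lovász, Spencer and Vesztergombi [7] showed that every $x$ can be rounded with violation $h$. Bansal [10] combined the guarantees of iterated rounding with concentration for linear functions. Neither method keeps the output close to a given sample.

The closest results are those of Smirnov and Vershynin [13], which follow work on online thinning [12]. They reduce discrepancy by moving or discarding a few sample points for intervals and boxes, and by discarding a few steps of a symmetric walk with bounded Euclidean steps. Our bounds hold for every matrix and depend only on its hereditary discrepancy.

Several of our tools come from earlier work. Projecting a random point onto the low-discrepancy region is an idea of Rothvoss [14]. Theorem 1 rests on the entropy bound of Mendelson and Vershynin [15], and its dual form is in the spirit of the comparison of random and optimal signs by Elton and Talagrand [16]. Lemma 2 is a variant of the analysis of contention resolution schemes [17] that does not need their monotonicity assumption.

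### 1.2 Preliminaries

Let $U=[n]$. A *coloring* of $S\subseteq U$ is a vector $\chi\in\{-1,0,1\}^n$ with support $S$. The hereditary discrepancy is
$$h=\max_{S\subseteq U}\ \min_{\chi\text{ coloring of }S}\|A\chi\|_\infty .$$
We assume $A\neq0$. Coordinates with $x_i\in\{0,1\}$ are never edited, and we drop their columns, which does not increase $h$.

An *$\eta$-coloring routine* is a polynomial-time algorithm that colors any given $S$ with $\|A\chi\|_\infty\le\eta$. For set systems one can take $\eta=2\Delta$ [8], $\eta=O(\sqrt\Delta)$ in the real-RAM model [11], or $\eta=O(h\log(Nn))$ with randomization [9].

We write $\Delta f(S,i)=f(S\cup\{i\})-f(S)$, and $F(x)=\mathbb E f(Y)$ for the multilinear extension. The symbol $\xi$ denotes a vector of independent uniform signs, and $[a]_t$ denotes $a$ clipped coordinatewise to $[-t,t]$. Constants hidden by $O(\cdot)$ are absolute unless subscripted.

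The next lemma is the standard unbiased form of the rounding in [7]. Its proof is in Appendix A.

**Lemma 1.** *For every $z\in\mathbb R^n$ there is a random vector $Z$ with $Z_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$, $\mathbb EZ=z$ and $\|A(Z-z)\|_\infty\le h$. In particular, $\mathbb E|Z_i-a|=|z_i-a|$ for every integer $a$. Given an $\eta$-coloring routine, such a vector can be sampled in polynomial time with $2\eta$ in place of $h$.*

## 2 Repair Algorithms for FR

In this section we present the algorithm `repair` and its guarantees. The algorithm takes a cost $w_i\ge0$ for editing each element. It solves one linear program and rounds the solution.

> **Algorithm 1** `repair`
>
> **Input:** $A$, $x$, the sample $Y$, costs $w$, tolerance $D$
>
> 1. $y\gets\arg\min\{\sum_iw_i|y_i-Y_i| : y\in[0,1]^n,\ \|A(y-x)\|_\infty\le D\}$
> 2. $X\gets$ the rounding of $y$ from Lemma 1
> 3. **return** $X$

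The program is feasible because of $y=x$. The output has violation at most $D+h$, or $D+2\eta$ in polynomial time. By Lemma 1, its expected cost equals the value of the program. The difficulty is to show that this value is small.

### 2.1 Upper Bounds for FR

We begin with the total number of edits.

**Theorem 1.** *For every $A$, $x$ and $\delta\in(0,1)$, `repair` with unit costs and a suitable $D=O(h/\delta)$ returns a set $X$ that always has violation $O(h/\delta)$ and satisfies*
$$\mathbb E|X\triangle Y|\le\delta\,\mathbb E|Y| .$$

Theorem 1 allows the edits to fall on the same few elements every time. That is unfair to those elements, and it is costly if they are the valuable ones. Our second theorem excludes this.

**Theorem 2.** *For every $A$, $x$ and $\delta\in(0,1)$, the sample $Y$ can be coupled with a random set $X$ that always has violation $O(h/\delta^2)$ and satisfies*
$$\mathbb EX=x,\qquad \Pr[X_i\ne Y_i]\le\delta\min\{x_i,1-x_i\}\quad\forall i\in U.$$

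Hereditary discrepancy lets us prescribe the support of a good coloring, but it gives no control over the signs. The main idea of the proof is to turn control of supports into a weak correlation with random signs, using the contraction principle. Averaging over sparse random supports then makes the correlation almost perfect.

Theorem 2 does not refer to an objective. If $g$ is any set function that changes by at most $w_i$ when element $i$ is toggled, then
$$\mathbb E|g(X)-g(Y)|\le\delta\sum_i w_i\min\{x_i,1-x_i\}.\tag{1}$$

The theorem also has an algorithmic form.

**Corollary 1.** *Let $v_i=\min\{x_i,1-x_i\}$, and let $D$ be at least the violation bound of Theorem 2. For any fixed costs, `repair` has expected cost at most $\delta\sum_iw_iv_i$. Given a coloring routine, one can sample costs in time polynomial in the input size, $1/\delta$ and $1/\min_iv_i$, such that `repair` achieves $\Pr[X_i\ne Y_i]\le2\delta v_i$ for all $i$.*

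### 2.2 Lower Bounds for FR

The two theorems have different exponents, and we now show that each is the right one.

**Theorem 3.** *Let $\delta>0$ be sufficiently small and let $x=(\frac12,\dots,\frac12)$.*

*(a) For every integer $H\ge1$ there is a set system with $h\le H$ on which $\mathbb E|X\triangle Y|\le\delta\,\mathbb E|Y|$ requires violation $\Omega(H/\delta)$.*

*(b) There is a matrix with entries in $[0,1]$ on which $\Pr[X_i\neq Y_i]\le\delta/2$ for all $i$ requires violation*
$$\Omega\Big(\frac{h}{\delta^2\ln^2(1/\delta)}\Big).$$
*For a certain monotone submodular $f$, the same violation is incurred by every set $X$ with $f(X)\ge(1-\delta)F(x)$.*

The proofs for this section are in Appendix B.

## 3 Bicriteria Algorithms for FSC

We now apply repair to FSC with overlapping groups. Inequality (1) is too weak for this, because the singleton values of a submodular function can add up to much more than $F(x)$. The next lemma replaces it. It allows the edits to depend on $Y$ in an arbitrary way.

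**Lemma 2.** *Let $f$ be monotone submodular with $f(\emptyset)=0$, and let $\delta\le e^{-2}$. Suppose that $\Pr[i\in Y\setminus X]\le\delta x_i$ for all $i$. Order $U$ uniformly at random, independently of $(X,Y)$. Put $w_i=\Delta f(\{j\in Y:j\text{ precedes }i\},i)$ for $i\in Y$, and $w_i=0$ otherwise. Then*
$$\mathbb E\sum_{i\in Y\setminus X}w_i=O\big(\delta\ln\tfrac1\delta\big)F(x).$$

**Corollary 2.** *For $\mu\in(0,\frac12)$, `repair` with these costs achieves $\mathbb Ef(X)\ge(1-\mu)F(x)$ whenever $D\ge Ch\mu^{-2}\ln^2\frac1\mu$, where $C$ is an absolute constant.*

By Theorem 3(b), no rounding method can improve the exponent of $\mu$ for general matrices.

Two elements have the same *type* if they belong to the same groups. As in [1], we must assume that there are enough elements to scale up an optimal solution $OPT$.

**Theorem 4.** *Consider FSC with arbitrary groups and an $\eta$-coloring routine for the set system $U_1,\dots,U_N,U$. Fix $\alpha\in(0,1]$. Let $\varepsilon\in(0,\frac12)$ and $\beta=(1+\alpha)(\ln\frac1\varepsilon+1)$. There is $\Lambda=O_\alpha(\eta\beta)$ with the following property. If every type $T$ that meets $OPT$ has $|T|\ge\beta|OPT\cap T|+\Lambda$, then a polynomial-time algorithm returns, with high probability, a set $S$ with*
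$$|S|\le\beta|OPT|,\qquad f(S)\ge(1-\varepsilon)\tau,\qquad p_c|S|-\Lambda\le|S\cap U_c|\le q_c|S|+\Lambda\quad\forall c.$$

The algorithm and the proofs for this section are in Appendix C.

## A Omitted Proof of Section 1.2

*Proof of Lemma 1.* First let $z\in2^{-b}\mathbb Z^n$. For $j=b,\dots,1$, take a coloring $\chi$, with $\|A\chi\|_\infty\le h$, of the coordinates that are currently odd multiples of $2^{-j}$. Add $\pm2^{-j}\chi$, using one uniform sign for the whole vector.

Each step is unbiased, leads into $2^{1-j}\mathbb Z^n$, and moves no coordinate across an integer. The total error is at most $\sum_j2^{-j}h\le h$. For general $z$, approximate it by dyadic points of the box $\prod_i[\lfloor z_i\rfloor,\lceil z_i\rceil]$ and take a convergent subsequence of the distributions. The identity for $\mathbb E|Z_i-a|$ holds because $|\cdot-a|$ is affine between consecutive integers.

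For the algorithm, first round each coordinate without bias to a neighboring multiple of $2^{-b}$, where $2^b\ge n$. Coloring singletons shows that $|A_{ci}|\le h\le\eta$, so this step adds error at most $\eta$. Then proceed as above with the coloring routine. ∎

## B Appendix for Section 2

This section proves Theorems 1–3 and Corollary 1. The known results that we use are stated in Appendix D.

### B.1 Proof of Theorem 1

Let $V$ be the value of the linear program with unit costs. It suffices to prove that $\mathbb EV=O(h/D)\,\mathbb E|Y|$.

**Duality.** By the minimax theorem,
$$V=\sup_{\lambda\in\mathbb R^N}\ \min_{y\in[0,1]^n}\Big(\|y-Y\|_1+\langle A^\top\lambda,y-x\rangle-D\|\lambda\|_1\Big).$$
For every real $a$,
$$\min_{y_i\in[0,1]}\big(|y_i-Y_i|+a(y_i-x_i)\big)\le[a]_1(Y_i-x_i).$$
To see this, take $y_i=Y_i$ if $|a|\le1$, take $y_i=0$ if $a>1$, and take $y_i=1$ if $a<-1$. With $c^\lambda=[A^\top\lambda]_1$, we get
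$$V\le\sup_\lambda\big(\langle c^\lambda,Y-x\rangle-D\|\lambda\|_1\big).$$

By Jensen's inequality, replacing $x$ with an independent copy $Y'$ of $Y$ does not decrease the expectation of the right side. The vector $Y-Y'$ has the same law as $(\xi_i(Y_i-Y_i'))_i$. Splitting the supremum in two gives
$$\mathbb EV\le2\,\mathbb E\sup_\lambda\Big(\sum_{i\in Y}\xi_ic_i^\lambda-\frac D2\|\lambda\|_1\Big).\tag{2}$$

**Shattering.** Fix $Y$ with $s=|Y|\ge1$, and let $\mathcal C_t$ be the restriction of $\{c^\lambda:\|\lambda\|_1\le t\}$ to $Y$. Suppose that $\mathcal C_t$ $u$-shatters a set $S$. Take a coloring $\chi$ of $S$ with $\|A\chi\|_\infty\le h$.

Realizing the sign patterns $\chi$ and $-\chi$ gives $\lambda,\lambda'$ with $\chi_i(c_i^\lambda-c_i^{\lambda'})\ge2u$ on $S$. Clipping is nondecreasing and 1-Lipschitz, so the same inequality holds for the unclipped vectors. Summing over $S$,
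$$2u|S|\le\langle\lambda-\lambda',A\chi\rangle\le2th.$$
Thus $\mathrm{vc}(\mathcal C_t,u)\le th/u$.

Let $G_t=\sup_{c\in\mathcal C_t}\sum_{i\in Y}\xi_ic_i\ge0$. Lemmas 7 and 8 give
$$(\mathbb E_\xi G_t^4)^{1/4}=O\Big(\sqrt s\int_0^1\sqrt{\frac{th}u\ln\frac2u}\,du\Big)=O(\sqrt{ths}).$$

**Summing over scales.** Put $t_j=2^jhs/D^2$. The vectors with $\|\lambda\|_1\le t_0$ contribute at most $\mathbb E_\xi G_{t_0}=O(hs/D)$ to the supremum in (2). Those with $t_j<\|\lambda\|_1\le t_{j+1}$ contribute at most
$$\mathbb E_\xi\Big(G_{t_{j+1}}-\frac{Dt_j}2\Big)_+\le\frac{\mathbb E_\xi G_{t_{j+1}}^4}{(Dt_j/2)^3}=O\Big(2^{-j}\frac{hs}D\Big).$$
Sum over $j\ge0$ and average over $Y$. ∎

### B.2 Proof of Theorem 2

We use three lemmas. They approximate random signs first weakly, then accurately by a vector that may leave the cube, and finally by a coloring. Vectors indexed by $S$ are extended by zero to $U$.

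**Lemma 3.** *For every $S\subseteq U$ there is an odd map $y^S:\{\pm1\}^S\to[-1,1]^S$ with $\|Ay^S(\xi)\|_\infty\le h$ for all $\xi$, and $\mathbb E[\xi_iy_i^S(\xi)]=\frac12$ for all $i\in S$.*

*Proof.* Let $\mathcal K=\{y\in[-1,1]^S:\|Ay\|_\infty\le h\}$. Let $\mathcal Q$ be the set of vectors $(\mathbb E[\xi_iy_i(\xi)])_{i\in S}$, taken over all maps $y:\{\pm1\}^S\to\mathcal K$. This set is compact and convex. For any $w\in\mathbb R^S$, Lemma 6 gives
$$\max_{q\in\mathcal Q}\langle w,q\rangle=\mathbb E\max_{y\in\mathcal K}\sum_i\xi_iw_iy_i\ \ge\ \mathbb E\max_{y\in\mathcal K}\sum_i\xi_i|w_iy_i|\ \ge\ \frac12\sum_i|w_i|.$$
The last step holds because $\mathcal K$ contains a coloring of $\{i:\xi_i=1\}$.

Hence no hyperplane separates $(\frac12,\dots,\frac12)$ from $\mathcal Q$, and some map $y$ attains this vector. The odd map $(y(\xi)-y(-\xi))/2$ also takes values in $\mathcal K$ and has the same correlations. ∎

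**Lemma 4.** *For every $S\subseteq U$ and $\theta\in(0,1]$, uniform signs $\xi$ on $S$ can be coupled with $Z\in\{-2,\dots,2\}^S$ so that $\|AZ\|_\infty\le9h/\theta^2$ and $\Pr[Z_i\ne\xi_i]\le\theta$ for all $i\in S$.*

*Proof.* Let $\gamma=\theta^2/4$,, and let $R$ contain each element of $S$ independently with probability $\gamma$. Define
$$z(\xi)=\frac2\gamma\,\mathbb E_R\,y^R(\xi|_R).$$
Then $\|Az\|_\infty\le2h/\gamma$, and $z_i=2\,\mathbb E_R[y_i^R\mid i\in R]\in[-2,2]$.

Consider the Fourier coefficients $\hat z_i(T)=\mathbb E[z_i\prod_{j\in T}\xi_j]$. Lemma 3 gives $\hat z_i(\{i\})=1$, and oddness gives $\hat z_i(\emptyset)=0$. Every other $T$ contains an element different from $i$, so $\Pr[T\subseteq R\mid i\in R]\le\gamma$. The coefficient $\hat y_i^R(T)$ vanishes unless $T\subseteq R$. By Cauchy–Schwarz,
$$\hat z_i(T)^2\le4\gamma\,\mathbb E_R[\hat y_i^R(T)^2\mid i\in R].$$
Summing over these $T$, and using Parseval's identity with $|y_i^R|\le1$, yields $\mathbb E(z_i-\xi_i)^2\le4\gamma=\theta^2$.

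Round $z$ to $Z$ by Lemma 1. Then $\Pr[Z_i\ne\xi_i]\le\mathbb E|z_i-\xi_i|\le\theta$ and $\|AZ\|_\infty\le8h/\theta^2+h$. ∎

We cannot clip $Z$ to the cube, since that could destroy the bound on $AZ$. Instead, we generate each sign by a walk whose steps are short enough that doubling a step does no harm.

**Lemma 5.** *For every $S\subseteq U$ and $\delta\in(0,1)$, uniform signs $\xi$ on $S$ can be coupled with a coloring $\chi$ of $S$ so that $\mathbb E\chi=0$, $\|A\chi\|_\infty=O(h/\delta^2)$, and $\Pr[\chi_i\ne\xi_i]\le\delta$ for all $i\in S$.*

*Proof.* **The ideal walk.** For each $i\in S$, start at $W_i^0=0$. In round $r\ge0$, let $d_i^r=1-|W_i^r|$, and let $s_i^r$ be the power of two in $(d_i^r/4,d_i^r/2]$. Set $W_i^{r+1}=W_i^r+s_i^r\xi_i^r$, with fresh independent signs.

Put $\rho=(\sqrt{5/4}+\sqrt{3/4})/2<1$. Given the past,
$$\mathbb E\sqrt{d_i^{r+1}}\le\tfrac12\Big(\sqrt{d_i^r+s_i^r}+\sqrt{d_i^r-s_i^r}\Big)\le\rho\sqrt{d_i^r}.$$
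Hence $\mathbb Ed_i^r\le\mathbb E\sqrt{d_i^r}\le\rho^r$. The bounded martingales $W_i^r$ therefore converge to independent uniform signs, which we take as $\xi_i$. Given the history before round $r$,
$$\mathbb E|\xi_i-W_i^r|=1-(W_i^r)^2\le2d_i^r.\tag{3}$$

**The tracking vector.** Fix $\theta\in(0,1)$, put $\theta_r=\theta\rho^{-r/2}$, and let $L$ be the first index with $\theta_L>1$. Start with $y=0$ and all coordinates active.

In round $r<L$, for each $j\ge1$, apply Lemma 4 with parameter $\theta_r$ to the signs $\xi^r$ on the active coordinates with $s_i^r=2^{-j}$. Add $2^{-j}Z$ to $y$, and permanently deactivate every coordinate with $Z_i\ne\xi_i^r$.

Active coordinates agree with the ideal walk. The last move of a deactivated coordinate has length at most $2s_i^r\le d_i^r$. So $y\in[-1,1]^S$, and
$$\|Ay\|_\infty\le\sum_{r<L}\sum_{j\ge1}2^{-j}\frac{9h}{\theta_r^2}\le\frac{9h}{(1-\rho)\theta^2}.$$

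**The error.** Given the past, coordinate $i$ is deactivated in round $r$ with probability at most $\theta_r$. In that case $|y_i-W_i^{r+1}|\le3s_i^r\le\frac32d_i^r$ and $d_i^{r+1}\le\frac32d_i^r$. By (3), the conditional expectation of $|y_i-\xi_i|$ is then at most $5d_i^r$. If $i$ is never deactivated, then $y_i=W_i^L$. Since $\rho^L<\theta^2$,
$$\mathbb E|y_i-\xi_i|\le\sum_{r<L}5\theta_r\rho^r+2\rho^L=O(\theta).$$

Round $(y+\mathbf 1_S)/2$ to $Z'$ by Lemma 1, and put $\chi=2Z'-\mathbf 1_S$. This adds at most $2h$ to the discrepancy, and $\Pr[\chi_i\ne\xi_i]=\frac12\mathbb E|y_i-\xi_i|$. Take $\theta$ to be a small constant multiple of $\delta$. Finally, multiply $\chi$ and $\xi$ by one common independent sign, which ensures $\mathbb E\chi=0$. ∎

*Proof of Theorem 2.* Suppose first that $x\in2^{-b}\mathbb Z^n$. We round two copies $X$ and $Y$ of $x$, one bit at a time. For $j=b,\dots,1$, call a coordinate *odd* if it is an odd multiple of $2^{-j}$, and draw fresh signs $\xi$. Then do the following.

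- Add $2^{-j}\xi_i$ to each odd coordinate of $Y$.
- Let $S_j$ be the set of odd coordinates of $X$. Add $2^{-j}\chi$ to $X$, where $\chi$ is coupled to $\xi|_{S_j}$ by Lemma 5 with parameter $\delta_j=2^{-j/4}\delta/12$.

Both processes are martingales that end in $\{0,1\}^n$, and the coordinates of $Y$ are independent. The violation of $X$ is $\sum_j2^{-j}O(h/\delta_j^2)=O(h/\delta^2)$.

We now track $\mathbb E|X_i-Y_i|$. Suppose that $X_i$ moved with $\xi_i$ in place of $\chi_i$. If both or neither of $X_i,Y_i$ are odd, their difference would not change. If exactly one is odd, the difference is a nonzero multiple of $2^{-j}$ and would move by a fair $\pm2^{-j}$. In each case its expected absolute value would stay the same.

Using $\chi_i$ therefore increases $\mathbb E|X_i-Y_i|$ by at most $2\delta_j2^{-j}\Pr[i\in S_j]$. When $i\in S_j$ we have $2^{-j}\le\min\{X_i,1-X_i\}$, so the martingale property gives $2^{-j}\Pr[i\in S_j]\le\min\{x_i,1-x_i\}$. As $\sum_j2\delta_j\le\delta$, the claim follows.

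For general $x$, take dyadic approximations and a convergent subsequence of the joint distributions on the finite set $\{0,1\}^{2n}$. ∎

*Proof of Corollary 1.* The set $X$ of Theorem 2 is feasible for the linear program, which proves the first claim.

For the second claim, simulate $T$ rounds with fresh samples. In round $t$, take a distribution $\pi^t$ on $U$, run `repair` with costs $\pi_i^t/v_i$, and record $\ell_i^t=|X_i-Y_i|/v_i$. By the first claim, $\mathbb E\langle\pi^t,\ell^t\rangle\le\delta$. Choosing $\pi^t$ by exponential weights [21, Theorem 2.2] ensures that, for every $i$,
$$\frac1T\sum_t\ell_i^t\le\frac1T\sum_t\langle\pi^t,\ell^t\rangle+\frac{\sqrt{(\ln n)/T}}{\min_jv_j}.$$
Choose $T$ so that the last term is at most $\delta$, and output the costs of a uniformly random round. ∎

### B.3 Proof of Theorem 3

**Part (a).** Take $H$ disjoint blocks of size $\ell=\lfloor1/(9\delta^2)\rfloor$, and let the groups be all unions of blocks. Coloring each block evenly shows that $h\le H$.

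Violation $D$ implies $\sum_T\big||X\cap T|-\ell/2\big|\le2D$, where $T$ ranges over the blocks. Khintchine's inequality gives $\mathbb E\big||Y\cap T|-\ell/2\big|\ge\sqrt{\ell/8}\ge\sqrt\ell/3$. Therefore
$$H\sqrt\ell/3-2D\le\mathbb E|X\triangle Y|\le\delta H\ell/2\le H\sqrt\ell/6,$$
and $D\ge H\sqrt\ell/12=\Omega(H/\delta)$.

**Part (b).** The instance has $m$ layers. Each layer creates one unit of discrepancy, and later layers can cancel it only by biasing their blocks.

*Construction.* Put $s=6\sqrt{\ln m}$, and let $m$ be the largest integer with $\delta\le1/(8s\sqrt m)$. Then $m=\Theta(\delta^{-2}/\ln\frac1\delta)$. Put $\nu=m^{-4}$ and $M=m^8$.

Define disjoint layers recursively by $V_l=\{\pm1\}^{V_{<l}}\times[M]$, where $V_{<l}=\bigcup_{j<l}V_j$, and let $U=\bigcup_{l\le m}V_l$. The sets $\{\omega\}\times[M]$ are the *blocks* of $V_l$. In this proof, norms and adjoints on $\mathbb R^U$ refer to the inner product
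$$\langle y,z\rangle=\sum_l\frac1{|V_l|}\sum_{e\in V_l}y_ez_e.$$

Let $B_lz$ be the vector supported on $V_l$ whose value on the block $\omega$ is
$$\sum_{j<l}|V_j|^{-1/2}\sum_{i\in V_j}\omega_iz_i .$$
The map $B_l$ is an isometry on $\mathbb R^{V_{<l}}$ and ignores the other coordinates.

If $\|z\|\le1$, the value of $B_lz$ on a random block is a Rademacher sum of variance at most 1. Its fourth moment is at most 3, and it exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. By Cauchy–Schwarz,
$$\big\|\mathbf 1_{\{|B_lz|>s\}}B_lz\big\|\le(6e^{-s^2/2})^{1/4}\le\nu.\tag{4}$$

The matrix has one row for each $u\in\{\pm1\}^U\cup\{0\}$:
$$(Ay)_u=m\langle\mathbf 1,y\rangle+\langle u,y\rangle+\sum_l\big\langle[B_lu]_{s\sqrt m},\,y\big\rangle.$$
Its entries lie in $[0,1]$, because $1+s\sqrt m\le m$ and $2m\le M$. The objective is the monotone submodular function
$$f(X)=\sum_l\ \operatorname*{avg}_{\text{blocks }T\subseteq V_l}\ \min\{2|X\cap T|/M,\,1\}.$$

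*Small violation loses value.* Let $y=2X-\mathbf 1$, let $\bar y_T$ be its mean on block $T$, and put $b(y)=\sum_l\operatorname{avg}_{T\subseteq V_l}|\bar y_T|$. Then
$$f(X)=m-\tfrac12\big(b(y)-\langle\mathbf 1,y\rangle\big),\qquad (Ay)_y-(Ay)_0\ge m-s\sqrt m\,b(y).$$
For the independent sample, $\mathbb Eb\le m/\sqrt M$, so $m-\frac18\le F(x)\le m$.

If $X$ has violation at most $m/8$, then $\|Ay\|_\infty\le m/4$. This forces $b(y)\ge\sqrt m/(2s)$ and $|\langle\mathbf 1,y\rangle|\le\frac14$. For large $m$,
$$f(X)\le F(x)-\frac{\sqrt m}{4s}+\frac14<F(x)-\delta m\le(1-\delta)F(x).$$

Toggling an element of $V_l$ changes $f$ by at most $2/|V_l|$. A coupling with $\Pr[X_i\ne Y_i]\le\delta/2$ would therefore have $\mathbb Ef(X)\ge F(x)-\delta m$. So both statements in (b) require violation above $m/8$. It remains to prove that $h=O(\ln m)$.

*The coloring.* Fix $S\subseteq U$. Let $P_l$ be the restriction to $S\cap V_l$, and define
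$$\sigma_l=\frac{|S\cap V_l|}{|V_l|},\qquad R_j=\sum_{l>j}\sigma_l,\qquad Q=8s^2,\qquad J=\{j\in[m]:R_j\ge Q\}.$$
The set $J$ is an initial segment, and $R_{j-1}=R_j+\sigma_j\le2R_j$ for $j\in J$. Hence
$$\sum_{j\notin J}\sigma_j\le Q+1,\qquad\sum_{j\in J}\frac{\sigma_j}{R_j^2}\le2\sum_{j\in J}\Big(\frac1{R_j}-\frac1{R_{j-1}}\Big)\le\frac2Q.\tag{5}$$

We color the layers in order. Given $\chi_1,\dots,\chi_{l-1}$, put
$$z_l=\sum_{j\in J,\,j<l}\chi_j/R_j.$$
Let $\chi_l$ be a coloring of $S\cap V_l$ with conditionally independent entries and conditional mean $-P_l[B_lz_l]_1$. Write
$$\chi_l=-P_lB_lz_l+c_l+n_l,$$
where $c_l$ is the clipping error and $n_l$ is the centered sampling noise. By (5), $\|z_l\|\le1/s$, so (4) gives $\|c_l\|\le\nu$.

*The coloring favors no fixed direction.* For a random vector $v$, let
$$\psi(v)=\sup_{\|a\|=1}(\mathbb E\langle a,v\rangle^2)^{1/2}.$$
This is a seminorm. For any fixed linear map $\Gamma$, we have $\psi(\Gamma v)\le\|\Gamma\|_{\rm op}\psi(v)$ and $\mathbb E\|\Gamma v\|\le\|\Gamma\|_F\,\psi(v)$, where $\|\cdot\|_F$ is the Frobenius norm. Conditional independence gives $\psi(n_l)\le|V_l|^{-1/2}\le\nu$, and (4) gives $\|P_lB_l\|_{\rm op}\le s\sqrt{\sigma_l}+\nu$.

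Put $K=\sqrt m\,\nu$. We show by induction that $\psi(z_l)\le K$. If this holds for all $j<l$, then $\psi(\chi_j)\le Ks\sqrt{\sigma_j}+3\nu$ for those $j$. The layers are orthogonal, so Cauchy–Schwarz and (5) give
$$\psi(z_l)^2\le\sum_{j\in J,\,j<l}\frac{\psi(\chi_j)^2}{R_j^2}\le\frac{4K^2s^2}Q+\frac{18m\nu^2}{Q^2}\le K^2.$$
Since $\|P_lB_l\|_{\rm op}\le1$, it also follows that $\psi(\chi_l)\le3K$.

*Cancellation.* Let $\Gamma_l=B_l^*P_lB_l-\sigma_lI$, acting on $\mathbb R^{V_{<l}}$. In the normalized coordinate basis, its diagonal is zero. Its $(i,i')$ entry for $i\neq i'$ is the average of $\mathbf 1_S\,\omega_i\omega_{i'}$ over $V_l$. By Bessel's inequality, $\|\Gamma_l\|_F^2\le2$. Consequently the vector
$$e_l=B_l^*\chi_l+\sigma_lz_l=-\Gamma_lz_l+B_l^*c_l+B_l^*n_l$$
satisfies
$$\mathbb E\|e_l\|\le\sqrt2K+\nu+\sqrt{|V_{<l}|/|V_l|}\le4K.$$

Let $\chi=\sum_l\chi_l$. The definition of $R_j$ gives $\sum_l\sigma_lz_l=\sum_{j\in J}\chi_j$, so
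$$\chi+\sum_lB_l^*\chi_l=\sum_{j\notin J}\chi_j+\sum_le_l.$$
By (4), removing the clipping from row $u$ changes $(A\chi)_u$ by at most $mK$. Using (5) and $\|u\|\le\sqrt m$, we obtain for all rows at once
$$|(A\chi)_u|\le m|\langle\mathbf 1,\chi\rangle|+(Q+1)+\sqrt m\sum_l\|e_l\|+mK.$$
The right side does not depend on $u$. Its expectation is at most $Q+1+(3m^2+4m^{3/2}+m)K\le Q+2$. So some coloring of $S$ has discrepancy at most $Q+2=O(\ln m)$. ∎

## C Appendix for Section 3

### C.1 Proofs of Lemma 2 and Corollary 2

*Proof of Lemma 2.* Fix $i$. Let $Y_t$ keep each element of $Y\setminus\{i\}$ independently with probability $t$, and let $\phi_{i,t}(Y)=\mathbb E[\Delta f(Y_t,i)\mid Y]$. Generate the order by independent uniform arrival times in $[0,1]$. Then, for $i\in Y$,
$$\mathbb E[w_i\mid X,Y]=\int_0^1\phi_{i,t}(Y)\,dt.$$

Let $p=\lceil\ln\frac1\delta\rceil$. The variable $\phi_{i,t}$ is independent of the event $i\in Y$. Hölder's inequality, conditioned on that event, gives
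$$\mathbb E[\mathbf 1_{i\in Y\setminus X}\,\phi_{i,t}]\le x_i\delta^{1-1/p}\|\phi_{i,t}\|_p\le e\delta x_i\|\phi_{i,t}\|_p.$$

To bound this moment, take $p$ conditionally independent copies of $Y_t$. Assign each element of their union to a uniformly chosen copy that contains it. This gives disjoint subsets $Z^1,\dots,Z^p$ of the copies. Independently for each $j\ne i$, element $j$ lands in any given subset with probability $a(t)x_j$, where
$$a(t)=\frac{1-(1-t)^p}p\ge\frac12\min\Big\{t,\frac1p\Big\}.$$
Submodularity and Lemma 9 give
$$\mathbb E\phi_{i,t}^p\le\mathbb E\prod_{k=1}^p\Delta f(Z^k,i)\le\big(\partial_iF(a(t)x)\big)^p.$$

The function $\varphi(u)=F(ux)$ is concave and nondecreasing, with $\varphi(0)=0$. Summing over $i$ bounds the expectation in the lemma by
$$e\delta\int_0^1\varphi'(a(t))\,dt\le e\delta\Big(\int_0^{1/p}\varphi'(t/2)\,dt+\varphi'\big(\tfrac1{2p}\big)\Big)\le e\delta(2+2p)F(x).\qquad∎$$

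*Proof of Corollary 2.* Take the coupling of Theorem 2, with $\delta$ a small constant multiple of $\mu/\ln\frac1\mu$. Its set is feasible for the linear program, and by Lemma 2 its expected cost is at most $\mu F(x)$. The output $X$ of `repair` costs no more in expectation. By monotonicity and submodularity,
$$f(X)\ge\sum_{i\in X\cap Y}w_i=f(Y)-\sum_{i\in Y\setminus X}w_i.$$
Taking expectations completes the proof. ∎

### C.2 Proof of Theorem 4

Let $A$ have a row for each group, a row for $U$, and a row for each type. It still has an $\eta$-coloring routine: give opposite colors to pairs of elements of the same type, and apply the original routine to the rest, which contains at most one element per type.

Put $\mu=\alpha/20$ and $R=\lceil\ln(1/\varepsilon)/(1-9\mu)\rceil$, so that $(1+\mu)R\le\beta$. Let $D'=O_\alpha(\eta)$ be the polynomial-time violation bound from Corollary 2, using $\eta$ as an upper bound on $h$. Put $\Lambda=RD'/\mu$.

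The algorithm tries every guess $\kappa\in[n]$ for $|OPT|$. It returns the smallest resulting set whose value is at least $(1-\varepsilon)\tau$.

**Case $\kappa<D'/\mu$.** Run the standard greedy algorithm for at most $\lceil\kappa\ln\frac1\varepsilon\rceil\le\kappa R$ steps. The result has at most $\Lambda$ elements, so the fairness bounds hold trivially. For the correct guess its value is at least $(1-\varepsilon)\tau$.

**Case $\kappa\ge D'/\mu$.** Let $P$ be the polytope of vectors $v\in[0,1]^U$ satisfying
$$v(U)=\kappa,\qquad p_c\kappa\le v(U_c)\le q_c\kappa\quad\forall c,\qquad \beta v(T)\le(|T|-\Lambda)_+\quad\text{for all types }T.$$
Skip the guess if $P$ is empty. For the correct guess, $OPT\in P$. Starting from $S=\emptyset$, run $R$ phases of the following form.

1. Let $g(X)=\min\{f(S\cup X),\tau\}-\min\{f(S),\tau\}$.
2. Compute $x\in P$ for $g$ by Lemma 10, sample $Y$ from $x$, and repair it as in Corollary 2. Keep the best result $X$ out of $O(\mu^{-1}\log(nR))$ independent trials.
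3. Add $X$ to $S$, replacing each element that is already in $S$ by an unused element of the same type.

Step 3 is always possible. A type with $|T|\le\Lambda$ has $x(T)=0$ and is never used. Any other type is used at most $R(|T|-\Lambda)/\beta+RD'\le|T|$ times in total.

Each phase adds at most $\kappa+D'\le(1+\mu)\kappa$ elements, so $|S|\le\beta\kappa$. Each phase also satisfies $p_c|X|-2D'\le|X\cap U_c|\le q_c|X|+2D'$. Summing over the phases gives fairness error at most $2RD'\le\Lambda$.

For the correct guess, let $r=\tau-\min\{f(S),\tau\}$ at the start of a phase. Then $r=g(OPT)$ is the maximum of $g$, and a single trial has $\mathbb Eg(X)\ge(1-1/e-2\mu)r$. So a trial reaches $(1-1/e-3\mu)r$ with probability at least $\mu$. With high probability this happens in every phase, and the final deficit is at most
$$(1/e+3\mu)^R\tau\le e^{-(1-9\mu)R}\tau\le\varepsilon\tau.\qquad∎$$

## D Technical Lemmas

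**Lemma 6** (Contraction principle [18, Lemma 26.9]). *For every bounded nonempty $\mathcal T\subseteq\mathbb R^n$,*
$$\mathbb E\sup_{a\in\mathcal T}\sum_i\xi_i|a_i|\le\mathbb E\sup_{a\in\mathcal T}\sum_i\xi_ia_i.$$

A class $\mathcal C\subseteq[-1,1]^s$ *$u$-shatters* $S$ if there are levels $b_i$ such that, for every $\chi\in\{\pm1\}^S$, some $c\in\mathcal C$ has $\chi_i(c_i-b_i)\ge u$ on $S$. Let $\mathrm{vc}(\mathcal C,u)$ be the largest size of such a set. Let $\mathcal N(u)$ be the covering number of $\mathcal C$ at radius $u$ in the norm $(\frac1s\sum_ic_i^2)^{1/2}$.

**Lemma 7** ([15, Theorem 1]). *There are absolute constants $C_0,c_0>0$ such that $\mathcal N(u)\le(2/u)^{C_0\,\mathrm{vc}(\mathcal C,c_0u)}$ for $0<u<1$.*

**Lemma 8** (Dudley's inequality; see [19, Corollary 2.2.5]). *If $0\in\mathcal C$, then*
$$\Big(\mathbb E\sup_{c\in\mathcal C}\Big|\sum_i\xi_ic_i\Big|^4\Big)^{1/4}=O\Big(\sqrt s\int_0^1\sqrt{\ln\mathcal N(u)}\,du\Big).$$

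**Lemma 9** (Negative association [20]). *Suppose that each element is independently placed in at most one of the sets $Z^1,\dots,Z^p$. Then $\mathbb E\prod_kg(Z^k)\le\prod_k\mathbb Eg(Z^k)$ for every nonnegative nonincreasing set function $g$.*

**Lemma 10** (Continuous greedy [6]). *Let $g$ be nonnegative, monotone and submodular, with multilinear extension $G$. Let $P\subseteq[0,1]^n$ be a nonempty polytope over which linear functions can be optimized in polynomial time. For every $\mu>0$, a randomized polynomial-time algorithm returns $x\in P$ with $\mathbb EG(x)\ge(1-1/e-\mu)g(O)$ for every set $O\in P$.*

## E Limitations

The upper bounds assume that the sample is independent, and we do not treat dependent schemes such as swap rounding. In polynomial time, the violation has an additional term $2\eta$, and for general matrices the best known $\eta$ exceeds $h$ by a logarithmic factor. The lower bound in Theorem 3(b) uses fractional memberships and leaves a gap of $\ln^2(1/\delta)$. For $0/1$ memberships, the optimal violation under the per-element guarantee lies between $h/\delta$ and $h/\delta^2$, and we leave its order open.
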